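# Where Does a Warm Start Lead? Equilibrium Selection by Counterfactual Regret Minimization Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy-based warm starting lets Counterfactual Regret Minimization (CFR) continue from an arbitrary strategy profile with its convergence bound intact. That bound concerns exploitability and does not say which equilibrium is approached. We ask whether the destination can be determined from the input, and prove that it cannot. There is one symmetric two-player zero-sum game, with two moves per player, no chance, and integer payoffs between −9 and 9, in which the input strategy acts as a program for a universal computer. It is undecidable which of two known equilibria the average strategy converges to, even for inputs arbitrarily close to any given equilibrium.

The result is tight: the binary functions that CFR can express through its choice of equilibrium are exactly those computable with a halting oracle. With one more move per player, the same holds for CFR started from scratch. In particular, the average strategy of CFR need not converge in a zero-sum game, and whether it converges is undecidable.

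## Introduction

A two-player zero-sum game can have many Nash equilibria. They guarantee the same value, but they may use different actions and punish different mistakes. In large imperfect-information games the choice among them is usually left to an iterative solver, most often a form of *Counterfactual Regret Minimization (CFR)* (Zinkevich et al. 2007).

Brown and Sandholm (2016) showed how to *warm start* CFR from any strategy profile. Their method creates regrets that make the input count as $T$ completed iterations. This gives the input inertia, so one might expect an almost exact equilibrium, warm started to a large $T$, to fix where CFR ends up. In a footnote, however, they observe that apparently minor differences between runs may change the equilibrium reached. This suggests a question: *given the game and the input strategy, can we tell which equilibrium the warm start leads to?*

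There are reasons to expect a positive answer. The equilibria form a polytope that linear programming describes, and CFR approaches that polytope at a known rate. We show that the answer is nevertheless no. While its exploitability falls on schedule, CFR can carry out an arbitrary computation and report the result through its position in the polytope.

The closest earlier results concern general-sum games. Andrade, Frongillo, and Piliouras (2022) proved that continuous-time replicator dynamics is Turing complete. For its discrete counterpart they simulated computations of bounded length. Hirota (2026) obtained noncomputable basin probabilities by running a two-counter machine in replicator dynamics. Goldberg, Papadimitriou, and Savani (2013) proved PSPACE-completeness for the equilibria selected by the Lemke–Howson algorithm. Our result holds in zero-sum games, for an unmodified discrete algorithm with no step size to tune, and for the averaged strategy that the algorithm returns.

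In zero-sum games, Moon (2026) showed that fictitious play can fail to converge to a point. In contrast, Li and Huang (2026) showed that a predictive variant of regret matching converges to a single equilibrium in every zero-sum matrix game. Leal (2026) studied how selection depends on the solver. From experiments with regret matching and CFR, Ju et al. (2024) conjectured that regret matching converges to one equilibrium regardless of its initial strategy. We show that the corresponding statement for CFR is false. To our knowledge, ours is the first undecidability result for CFR.

The main new ingredient is a family of zero-sum games on which CFR reduces exactly to a short recurrence over complex numbers. The recurrence contains a matrix that we may choose freely, with no zero-sum constraint. We use that matrix to run a counter machine. This second step draws on known ideas: cycles with geometrically growing phases (Shapley 1964; May and Leonard 1975), computation by piecewise-constant flows (Asarin, Maler, and Pnueli 1995), and storing a counter as an exponentially small ratio, as Hirota also does.

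We first fix notation. We then introduce the games and state the results. The two sections after that choose the payoffs and the input strategy. All proofs are in the appendix.

## Background and Notation

In our games Player 1 makes a short sequence of moves, and then Player 2 does the same. Players remember their own moves and never observe the opponent's. There is no chance. A strategy is therefore a distribution over a player's move sequences. The *distance* between two strategies is their total variation distance, and for profiles we take the larger of the two players' distances. Averages and limits refer to these distributions. Averaging them is equivalent to the usual reach-weighted averaging in CFR.

### CFR and Warm Starting

For an information set $I$ of player $i$, let $A(I)$ be its actions and $\Delta(I)$ the range of payoffs reachable from it. The opponent's reach probability $\pi_{-i}(I)$ is always 1 in our games. Hence the *counterfactual value* $v(I,a)$ is the player's expected payoff from moving to $I$, choosing $a$, and then following the current strategy. The value $v(I)$ is the mean of $v(I,a)$ under that strategy.

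On each iteration, CFR adds $v(I,a)-v(I)$ to the *regret* $R(I,a)$, simultaneously for both players and all information sets. Strategies are chosen by *regret matching* (Hart and Mas-Colell 2000). Actions are played in proportion to their positive regrets, or uniformly if no regret is positive. A *cold start* sets all regrets to zero.

A *warm start* from a profile $\sigma$ to $T$ iterations chooses a substitute value $v'(I)$ at each information set, working upward. In our games, $v'(I,a)$ is the substitute value of the player's next information set if there is one, and otherwise the expected payoff against $\sigma$. Regrets are initialized to $T(v'(I,a)-v'(I))$. We call the warm start *valid* if the two players' root values sum to at most zero and, for every $I$,

$$\sum_{a\in A(I)}\big(v'(I,a)-v'(I)\big)_+^2\le \frac{\Delta(I)^2|A(I)|}{T}. \tag{1}$$

These are the hypotheses of Theorem 2 of Brown and Sandholm (2016). We use the *centered* warm start, in which $v'(I)$ is the arithmetic mean of the $v'(I,a)$. If CFR then plays $\sigma^0,\sigma^1,\dots$, its *average strategy* is

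$$\bar\sigma^t=\frac{T\sigma+\sum_{s<t}\sigma^s}{T+t}.$$

### Counter Programs

A *program* has two counters $C_1,C_2\in\mathbb N$ and finitely many instructions. Each instruction $\ell$ carries an output bit and is of one of two kinds.

- An *update* adds $-1$, $0$, or $1$ to a counter and goes to $\ell'$.
- A *test* goes to $\ell'$ if a given counter is zero, and to $\ell''\ne\ell'$ otherwise.

A *configuration* is an instruction together with counter values. We consider only runs that never decrement a zero counter. A run is infinite and produces *outputs* $o_0,o_1,\dots$.

For every Turing machine there is such a program that simulates it step by step, keeps the machine's state in its instructions, and has initial counters computable from the tape (Minsky 1967).

A function $F:\mathbb N\to\{0,1\}$ is *limit computable* if $F(k)=\lim_s f(k,s)$ for some computable $f:\mathbb N^2\to\{0,1\}$. These are exactly the binary functions computable with a halting oracle (Shoenfield 1959).

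## Warm Starts as Programs

We begin with intuition. Write $\mathbf i=\sqrt{-1}$. Suppose each player picks one of $1,\mathbf i,-1,-\mathbf i$, and each of these beats the one before it. The four regrets are then described by one complex number, which we call a *rotor*. An iteration moves the rotor perpendicularly to itself, so it turns and grows slightly. Outward spirals of this kind are familiar in zero-sum learning (Bailey and Piliouras 2018).

If there are several rotors, those that turn faster also grow faster and take over the probability mass. We would like the speed of rotor $j$ to depend on the mass of rotor $k$. A direct payoff between the two would push back on $k$, because the game is zero-sum. Instead, we place copies of $j$ in a second move that follows the actions of $k$. The copies speed up $j$ in proportion to how often $k$ is played. Their expected payoff is exactly zero, so they add nothing to the value of $k$'s actions.

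Formally, let $D$ be a finite set of rotors and let $E$ be a rational $D\times D$ matrix with $|E_{jk}|\le 1/5$. Choose a positive integer $N$ such that every $N_{jk}=N(1+5E_{jk})/2$ is an integer. Let $L_{jk}$ be a list of $N_{jk}$ twos and $2(N-N_{jk})$ ones. Then

$$\sum_{c\in L_{jk}}c=2N,\qquad \sum_{c\in L_{jk}}c^2=N(3+5E_{jk}). \tag{2}$$

In the *rotor game* of $E$, each player moves twice.

1. The player picks $(k,\alpha)$, with $k\in D$ and $\alpha\in\{\pm1,\pm\mathbf i\}$.
2. The player picks $(j,c,\beta)$, with $j\in D$, $c$ an entry of $L_{jk}$, and $\beta\in\{\pm1,\pm\mathbf i\}$. Repeated entries are distinct actions.

The player's *vector* is $\alpha e_k+c\beta e_j\in\mathbb C^D$. A player with vector $a$ facing vector $b$ receives $\langle a,\mathbf ib\rangle$, where $\langle a,b\rangle=\operatorname{Re}\sum_j\bar a_jb_j$. The game is symmetric and zero-sum, with integer payoffs in $[-9,9]$. Any two strategies with mean vector zero form an equilibrium.

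We say CFR is in *state* $z\in\mathbb C^D\setminus\{0\}$ if, for both players, every first move $(k,\alpha)$ has regret $\langle\alpha e_k,z\rangle$ and every second move $(j,c,\beta)$ has regret $\langle c\beta e_j,z\rangle$. Let $\sigma(z)$ be the strategy played in that state. We write $|\cdot|$ for the Euclidean norm and define

$$\|z_j\|=|\operatorname{Re}z_j|+|\operatorname{Im}z_j|,\qquad m=\sum_j\|z_j\|,\qquad x_j=\frac{\|z_j\|}{m},\qquad h=\frac{5}{2m}.$$

**Lemma 1.** *An iteration of CFR takes state $z$ to the state $z'$ given by*

$$z'_j=(1+\mathbf i\theta_j)z_j,\qquad \theta_j=h\big(1+(Ex)_j\big). \tag{3}$$

**Lemma 2.** *If both input strategies have mean vector $-\mathbf iz/T$, then the centered warm start to $T$ iterations produces state $z$. It is valid whenever $|z|^2\le64T$.*

Each rotor $o$ has an associated strategy

$$\sigma^{[o]}=\frac18\int_0^{2\pi}\|e^{\mathbf i\varphi}\|\;\sigma(e^{\mathbf i\varphi}e_o)\,d\varphi .$$

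Its mean vector is zero by the symmetry $\varphi\mapsto\varphi+\pi$. We use the same symbol for the equilibrium in which both players play it. It uses only actions of rotor $o$, so the equilibria of different rotors are at distance 1.

We can now state the main result.

**Theorem 1.** *From any program one can compute a rotor game, with two distinguished rotors $0$ and $1$, that has the following property. Given a starting configuration, an integer $T\ge4$, and a rational equilibrium $\sigma^*$, one can compute a rational profile $\sigma$ within distance $4/T$ of $\sigma^*$ whose centered warm start to $T$ is valid and satisfies:*

*(a) There are iterations $t_0<t_1<\cdots$ such that the distance from $\bar\sigma^{t_q}$ to $\sigma^{[o_q]}$ tends to zero, where $o_0,o_1,\dots$ are the outputs of the run.*

*(b) If $o_q=o$ for all large $q$, then $\bar\sigma^t\to\sigma^{[o]}$.*

Thus the average strategy converges if and only if the output is eventually constant. Rational equilibria are dense in the equilibrium polytope, so such inputs occur arbitrarily close to every equilibrium.

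The phenomenon does not depend on the use of substitute values.

**Theorem 2.** *From any program and starting configuration one can compute a symmetric zero-sum game with integer payoffs, no chance, and at most three moves per player, in which cold-started CFR satisfies (a) and (b) for two equilibria $\sigma^{[0]},\sigma^{[1]}$ at distance 1.*

Applying Theorem 1 to a universal program gives an exact characterization.

**Corollary 1.** *There is a single rotor game $\Gamma$ for which the following are equivalent for every $F:\mathbb N\to\{0,1\}$.*

1. *$F$ is limit computable.*
2. *Some algorithm maps each $k$ to a valid rational warm start of $\Gamma$ from which the average strategy converges to $\sigma^{[F(k)]}$.*

**Corollary 2.** *Each of the following is impossible, both for valid warm starts of the fixed game $\Gamma$ and for cold starts of a game given as input.*

1. *Computing the limit of the average strategy to distance less than $1/2$, even under the promise that it is $\sigma^{[0]}$ or $\sigma^{[1]}$.*
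2. *Computing, under the same promise, an iteration after which the average strategy stays within $1/3$ of its limit.*
3. *Deciding whether the average strategy converges.*

*Moreover, there is a zero-sum game in which the average strategy of cold-started CFR has two limit points at distance 1.*

## Choosing the Payoffs

We now choose $E$ for a given program. Besides the output rotors $0$ and $1$, we use a set $J$ of rotors that perform the computation. Their total mass tends to zero, but their relative sizes keep changing. Most of the time one of them, the *leader*, is far larger than the others in $J$. The *slack* of a rotor is, up to a bounded error, how far it lags behind the leader on a logarithmic scale.

We design a matrix $G$ so that, while $k$ leads, the slack of $j$ changes at rate $G_{jk}$. A rotor whose slack reaches zero becomes the next leader.

By making four copies of each instruction, we may assume that each instruction has a *class* in $\mathbb Z_4$, and that an instruction of class $r$ is always followed by one of class $r+3$. The set $J$ consists of:

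- four *selectors* $P_r$, for $r\in\mathbb Z_4$;
- three *workers* $(\ell,1),(\ell,2),(\ell,3)$ for each instruction $\ell$.

If $\ell$ has class $r$, its workers have *phases* $r,r+1,r+2$, respectively. Let $W_r$ be the set of workers of phase $r$.

Workers and selectors lead alternately. The slacks of the selectors store the two counters and a unit of scale. The workers rewrite these three numbers, and the selectors determine which worker runs next.

Let $\Lambda=100$. For an instruction $\ell$ and $\nu\in\{1,2\}$, let $\mu_\nu$ be $1/2$ if $\ell$ increments counter $\nu$, $2$ if it decrements it, and $1$ otherwise. The table gives the columns of $G$. In the worker columns, $r$ is the class of $\ell$. All unlisted entries, including the diagonal, are zero.

| Column | Entries in selector rows | Entries in worker rows |
|---|---|---|
| $P_r$ | none | $-1$ on $W_r$; $+1$ on $W_{r-1}$ |
| $(\ell,1)$ | $-1$ on $P_{r+1}$; $\Lambda^3\mu_1$ on $P_r$ | $1$ on $(\ell,2)$; $3$ on the rest of $W_{r+1}$; $\Lambda^2$ on $(\ell'',1)$ if $\ell$ tests counter 1 |
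| $(\ell,2)$ | $-1$ on $P_{r+2}$; $\Lambda^3\mu_2$ on $P_{r+1}$ | $1$ on $(\ell,3)$; $3$ on the rest of $W_{r+2}$; $\Lambda$ on $(\ell'',1)$ if $\ell$ tests counter 2 |
| $(\ell,3)$ | $-1$ on $P_{r+3}$; $\Lambda^3$ on $P_{r+2}$; $\Lambda(1-\mu_1)$ on $P_r$; $\Lambda^2(1-\mu_2)$ on $P_{r+1}$ | $7/4$ on $(\ell',1)$; $0$ on $(\ell'',1)$ if $\ell$ is a test; $3$ on the rest of $W_{r+3}$ |

Let $g=\max|G_{jk}|$ and $\varepsilon=1/(10g+5)$. On $D=J\cup\{0,1\}$, set

$$E_{jk}=-\varepsilon(g+1+G_{jk})\quad(j,k\in J),\qquad E_{o,(\ell,1)}=\varepsilon\quad\text{if $\ell$ has output $o$}, \tag{4}$$

and set all other entries to zero. The entries within $J$ lie in $[-1/5,-\varepsilon]$, which makes the mass of $J$ vanish. The positive entries let each instruction promote its output rotor.

## Choosing the Input Strategy

Suppose the run starts at an instruction $\ell$ of class $r$, with counters $C_1,C_2$. Let $u_0=K_0\,2^{C_1+C_2}$, where $K_0$ is a sufficiently large integer depending only on the program. Define initial slacks $S^0\in\mathbb R^J$ by

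$$S^0_{(\ell,1)}=S^0_{P_r}=0,\qquad S^0_{P_{r+1}}=(1+2^{-C_1})u_0,\qquad S^0_{P_{r+2}}=\Lambda(1+2^{-C_2})u_0,\qquad S^0_{P_{r+3}}=\Lambda^2u_0,$$

and $S^0_j=u_0/10$ for every other worker $j$. Choose an integer $B$ with $|J|e^{1-B}\le\varepsilon$. The initial state is a vector $z^0$ of positive rationals with

$$z^0_0=z^0_1=3,\qquad |\ln z^0_j+S^0_j+B|\le1\quad(j\in J). \tag{5}$$

Then $\sum_jz^0_j\le7$ and $|z^0|^2\le19$.

To build the input, fix an entry $c_j$ of $L_{jj}$ for each $j\in D$. Each player plays the sequence $(j,-\mathbf i),(j,c_j,-\mathbf i)$ with probability $z^0_j/((1+c_j)T)$, and otherwise follows $\sigma^*$. These probabilities sum to at most $4/T$.

Both strategies in $\sigma^*$ have mean vector zero. Indeed, the value of the game is zero, and a strategy with nonzero mean loses to some pure strategy. Both input strategies therefore have mean vector $-\mathbf iz^0/T$. By Lemma 2, the centered warm start is valid and produces $z^0$.

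## Conclusions and Future Research

We showed that the equilibrium reached from a warm start cannot be computed from the input, however accurate the input and however large $T$. The same is true of the equilibrium reached from scratch. Undecidability enters only through selection, since the usual exploitability bound holds throughout every run.

Our results concern CFR with regret matching, simultaneous updates, and exact arithmetic. Theorem 1 uses centered substitute values, which satisfy Brown and Sandholm's conditions but differ from the heuristic in their experiments. The simulation is also very slow: instruction $q$ is reached only after a number of iterations at least triply exponential in $q$. The results therefore limit what can be proved or computed about CFR in general, and do not predict its behavior in poker.

The construction uses the second move in an essential way. We do not know whether selection is undecidable for regret matching in zero-sum matrix games. The question also remains open for CFR+ and for alternating updates, neither of which preserves the states of Lemma 1.

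## Appendix

### Proof of Lemma 1

*Proof.* For $w\in\mathbb C$, summing over $\alpha\in\{\pm1,\pm\mathbf i\}$ gives

$$\sum_\alpha\langle\alpha,w\rangle_+=\|w\|,\qquad \sum_\alpha\alpha\langle\alpha,w\rangle_+=w.$$

So the positive regrets at the first move sum to $m$. That move uses rotor $k$ with probability $x_k$ and contributes mean vector $z/m$.

By (2), the positive regrets after $(k,\alpha)$ sum to $2Nm$. The second move there contributes a mean vector with coordinates $(3+5E_{jk})z_j/(2m)$. The mean vector $b$ of $\sigma(z)$ therefore has coordinates

$$b_j=\frac{z_j}{m}\Big(1+\sum_kx_k\frac{3+5E_{jk}}2\Big)=\theta_jz_j.$$

Each coordinate of $\mathbf ib$ is an imaginary multiple of $z_j$. At every information set, each coordinate of the move's mean contribution is a real multiple of $z_j$. These contributions are thus orthogonal to $\mathbf ib$.

After $(k,\alpha)$, action $(j,c,\beta)$ has value $\langle\alpha e_k+c\beta e_j,\mathbf ib\rangle$. By orthogonality, the information set has value $\langle\alpha e_k,\mathbf ib\rangle$. This is also the value of $(k,\alpha)$ at the root, so the root has value zero. The regret increments are $\langle c\beta e_j,\mathbf ib\rangle$ and $\langle\alpha e_k,\mathbf ib\rangle$, and the new state is $z+\mathbf ib$. □

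### Proof of Lemma 2

*Proof.* The substitute value of $(j,c,\beta)$ after $(k,\alpha)$ is $\langle\alpha e_k+c\beta e_j,z\rangle/T$. Averaging over second moves gives $\langle\alpha e_k,z\rangle/T$, and averaging over first moves gives zero. The regrets are therefore those of state $z$, and the root values sum to zero.

The left side of (1) is $|z|^2/T^2$ at the root. At a second move it is at most $4N|z|^2/T^2$ by (2), and there $|A(I)|\ge4N$.

After $(k,\alpha)$, a player can form the vector $a=(1+c)\alpha e_k$ with $c\in L_{kk}$, and the opponent can form $\pm\mathbf ia$. So $\Delta(I)\ge8$ everywhere, and (1) follows from $|z|^2\le64T$. □

### Lemma 3

Lemma 3 shows that a rotor that dominates for long enough determines the average strategy. We first record how fast the state grows. We have $2/m\le\theta_j\le3/m$ and $|z|\le m\le\sqrt{2|D|}\,|z|$. So each iteration increases $|z|^2$ by an amount in $[2/|D|,9]$. When $|z^0|\ge3$, it follows that

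$$h_t\le1,\qquad h_t^2=\Theta\big(1/(t+1)\big). \tag{6}$$

**Lemma 3.** *Let $|z^0|\ge3$. Suppose that $s_q\to\infty$, that $s_q/t_q\to0$, and that $\min_{s_q\le t<t_q}x^t_o\to1$. Then $\bar\sigma^{t_q}\to\sigma^{[o]}$.*

*Proof.* All estimates are uniform over $s_q\le t<t_q$ as $q\to\infty$. Let $\varphi_t$ be the argument of $z^t_o$, lifted so that $\varphi_{t+1}-\varphi_t=\arctan\theta^t_o$. The map $z\mapsto\sigma(z)$ is continuous and invariant under positive scaling. Hence $\sigma^t=\sigma(e^{\mathbf i\varphi_t}e_o)+o(1)$. With $\omega=\frac52(1+E_{oo})$, equation (3) gives

$$\frac{|z^t_o|}{\omega}\,\|e^{\mathbf i\varphi_t}\|\,(\varphi_{t+1}-\varphi_t)=1+o(1). \tag{7}$$

Cut $[s_q,t_q)$ into consecutive minimal blocks over which $\varphi$ advances by at least $2\pi$. By (6), the remainder has $O(\sqrt{t_q})$ iterations.

Within a block, $\ln|z_o|$ grows by at most $\sum_t(\theta^t_o)^2=o(1)$. Let $Z$ be the value of $|z_o|$ at the start of the block. By (7), the sum of $\sigma^t$ over the block is a Riemann sum with vanishing mesh, and equals $(8Z/\omega)(\sigma^{[o]}+o(1))$. In the same way, the block has $(8Z/\omega)(1+o(1))$ iterations.

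Every block therefore has average $\sigma^{[o]}+o(1)$. The input, the first $s_q$ iterations, and the remainder have total weight $o(t_q)$. □

### Lemma 4

Lemmas 4 and 5 analyze an abstract process, which the proof of Theorem 1 will identify inside CFR. A *race* is a sequence

$$S^{t+1}=S^t+\delta_tGp^t$$

in $\mathbb R^J$, where $0<\delta_t\le1$, $\sum_t\delta_t=\infty$, and each $p^t$ is a distribution on $J$ with

$$p^t_j\le80\exp(S^t_k-S^t_j)\quad\text{for all }j,k\in J. \tag{8}$$

Over an interval, rotor $j$ *collects* weight $\sum_t\delta_tp^t_j$. The *slack* of $j$ relative to a leader $k$ is $s_j=S_j-S_k$.

From here on, constants and $O(\cdot)$ terms in statements about races depend only on $G$ and, in Lemma 4, on $\gamma$. They come from explicit inequalities and can be computed from these data.

Lemma 4 shows that one period of leadership, which we call a *leg*, has bounded error however long it lasts.

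**Lemma 4.** *For each $\gamma\in(0,1/2]$ there is a constant $K$ with the following property. Let $k^-,k,k^+$ be distinct, with*

$$G_{kk^-}=G_{k^+k}=-1,\qquad G_{k^-k}\ge1,\qquad G_{kk^+}\ge1.$$

*Suppose that at some time the slacks relative to $k$ satisfy $s_{k^-}\ge0$, $s_{k^+}=d\ge K$, and*

$$\min\{s_j,\ s_j+dG_{jk}\}\ge\gamma d\quad\text{for all }j\notin\{k^-,k,k^+\}. \tag{9}$$

*Then there is a first later time at which $S_{k^+}\le S_k$. Until then, $k$ collects $d+O(1)$ and the other rotors collect $O(1)$. At that time, the slack of each $j$ relative to $k^+$ is $s_j+dG_{jk}+O(1)$, and the slack of $k$ lies in $[0,2g]$.*

*Proof.* Number the iterations from the given time. Let $\tau_t=\sum_{n<t}\delta_n$ and $\rho_t=\sum_{n<t}\delta_n(1-p^n_k)$. Since $G_{kk}=0$,

$$|s^t_j-s^0_j-G_{jk}\tau_t|\le3g\rho_t. \tag{10}$$

Let $t'$ be the first time at which $s^t_{k^+}\le0$ or $\rho_t>\sqrt d$. It is finite by (10), because $\tau_t\to\infty$.

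For $t<t'$, applying (10) to $k^+$ gives $\tau_t\le d+3g\sqrt d$. Consequently,

$$s^t_{k^-}\ge\tau_t-O(\sqrt d),\qquad s^t_{k^+}\ge d-\tau_t-O(\sqrt d),\qquad s^t_j\ge\gamma d-O(\sqrt d)$$

for the rotors $j$ in (9).

Call $t<t'$ *early* if $\tau_t\le d/2$, and *late* otherwise. For large $d$, all rotors except $k,k^-$ have slack at least $\gamma d/2$ at early times. The same holds for all except $k,k^+$ at late times. By (8), these rotors have total probability at most $\eta=80|J|e^{-\gamma d/2}$.

At an early time, $s_{k^-}$ increases by at least

$$\delta_t(p^t_k+p^t_{k^-}-2g\eta)\ge\delta_t/2.$$

So $s^t_{k^-}\ge\tau_t/2$ at early times. At a late time, the same calculation shows that $s_{k^+}$ decreases by at least $\delta_t/2$. It is still positive at $t'-1$, so $s^t_{k^+}\ge(\tau_{t'-1}-\tau_t)/2$ at late times. Using (8) again,

$$\rho_{t'}\le\eta\tau_{t'}+80\sum_{t<t'}\delta_te^{-\tau_t/2}+80\sum_{t<t'}\delta_te^{-(\tau_{t'-1}-\tau_t)/2}.$$

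Because $\delta_t\le1$, comparison with an integral bounds each sum by $2\sqrt e<4$. For large $d$ we get $\rho_{t'}\le641<\sqrt d$.

Hence $t'$ is the first time with $s_{k^+}\le0$. One step changes a slack by at most $2g$, so $s^{t'}_{k^+}\in[-2g,0]$. Now (10) gives $\tau_{t'}=d+O(1)$ and the remaining claims. □

### Lemma 5

Lemma 5 shows that six legs, which we call a *round*, execute one instruction. Let $\ell$ have class $r$. We say that the race *holds* $(\ell,u,\xi_1,\xi_2)$ if the slacks relative to $(\ell,1)$ satisfy

$$0\le s_{P_r}\le2g,\qquad s_{P_{r+1}}=(1+\xi_1)u,\qquad s_{P_{r+2}}=\Lambda(1+\xi_2)u,\qquad s_{P_{r+3}}=\Lambda^2u,$$

and every other worker has slack in $[u/(2\Lambda^3),\,u/10]$.

**Lemma 5.** *Suppose the race holds $(\ell,u,\xi_1,\xi_2)$, where $u$ exceeds a sufficiently large constant and $|2^{C_\nu}\xi_\nu-1|\le1/10$ for $\nu=1,2$. Let $\ell^+$ be the instruction that follows configuration $(\ell,C_1,C_2)$. Then six legs later the race holds $(\ell^+,u^+,\xi_1^+,\xi_2^+)$, where*

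$$u^+=\Lambda^3u+O(1),\qquad \xi^+_\nu=\mu_\nu\xi_\nu+O(1/u).$$

*Worker $(\ell,1)$ collects $(1+\xi_1)u+O(1)$ in the first leg. Apart from this, workers of the form $(\cdot,1)$ collect $O(1)$ during the round. The total weight collected after the first leg is at least $u$.*

*Proof.* Put $d_1=(1+\xi_1)u$, $d_2=\Lambda(1+\xi_2)u$, and $d_3=\Lambda^2u$. Note that $0<\xi_\nu\le1.1$. Call a worker's slack at the start of the round its *residue*. Residues lie in $[0,u/10]$.

We apply Lemma 4 six times, with $\gamma=1/(8\Lambda^5)$. The following list omits additive $O(1)$ errors.

1. Worker $(\ell,1)$ leads for length $d_1$, until $P_{r+1}$ takes over. The slack of $P_r$ becomes $\Lambda^3\mu_1d_1$. Worker $(\ell,2)$ gains slack $d_1$, and the rest of $W_{r+1}$ gain $3d_1$. If $\ell$ tests counter 1, then $(\ell'',1)$ gains $(1+\xi_1)d_3$.

2. Selector $P_{r+1}$ leads for $d_1$ plus a residue, until $(\ell,2)$ takes over. The rest of $W_{r+1}$ retain at least $2d_1-u/10$. All of $W_r$ gain the length of this leg.

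3. Worker $(\ell,2)$ leads for $d_2$, until $P_{r+2}$ takes over. The slack of $P_{r+1}$ becomes $\Lambda^3\mu_2d_2$. Worker $(\ell,3)$ gains $d_2$, and the rest of $W_{r+2}$ gain $3d_2$. If $\ell$ tests counter 2, then $(\ell'',1)$ gains $(1+\xi_2)d_3$.

4. Selector $P_{r+2}$ leads for $d_2$ plus a residue, until $(\ell,3)$ takes over. The rest of $W_{r+2}$ retain at least $2d_2-u/10$. All of $W_{r+1}$ gain the length of this leg.

5. Worker $(\ell,3)$ leads for $d_3$, until $P_{r+3}$ takes over. The other selectors end with slacks

$$\begin{aligned}
s_{P_r}&=\Lambda^3\mu_1d_1+\Lambda(1-\mu_1)d_3=\Lambda^3(1+\mu_1\xi_1)u,\\
s_{P_{r+1}}&=\Lambda^3\mu_2d_2+\Lambda^2(1-\mu_2)d_3=\Lambda^4(1+\mu_2\xi_2)u,\\
s_{P_{r+2}}&=\Lambda^5u.
\end{aligned} \tag{11}$$

6. Selector $P_{r+3}$ leads, reducing all slacks in $W_{r+3}$ at unit rate and raising those in $W_{r+2}$. Apart from residues, $(\ell',1)$ starts this leg with slack $1.75d_3$. If $\ell$ tests counter $\nu$, then $(\ell'',1)$ starts with $(1+\xi_\nu)d_3$. This is at least $1.9d_3$ when $C_\nu=0$, and at most $1.55d_3$ otherwise. The rest of $W_{r+3}$ start with $3d_3$. So $(\ell^+,1)$ takes over after a length between $d_3$ and $1.8d_3$, and the rest of $W_{r+3}$ retain at least $d_3/10$.

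These bounds verify the hypotheses of Lemma 4 at each successive application. The conditions on $G$ can be read from the table, and the previous leader always has nonnegative slack. Including errors, every length lies in $[u/2,2\Lambda^2u]$. Every rotor other than the previous, current, and next leader has slack at least $u/(4\Lambda^3)$ at both endpoints in (9). Hence (9) holds with our $\gamma$.

Instruction $\ell^+$ has class $r+3$, so (11) gives the stated $u^+$ and $\xi^+_\nu$. The last leader $P_{r+3}$ has slack in $[0,2g]$. By legs 2, 4, and 6, every worker other than $(\ell^+,1)$ ends with slack between $u-O(1)$ and $4\Lambda^2u$. This range lies inside $[u^+/(2\Lambda^3),\,u^+/10]$. The claims about collected weight follow from Lemma 4. □

### Proof of Theorem 1

*Proof.* Use the game (4) and the state (5). We have already constructed a valid warm start that produces this state. By (3), no coordinate of $z^t$ ever vanishes.

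*The rotors in $J$ run a race.* Define

$$X_t=\sum_{j\in J}x^t_j,\qquad p^t_j=\frac{x^t_j}{X_t}\ \ (j\in J),\qquad \delta_t=\frac{\varepsilon X_th_t^2}{1+h_t^2},\qquad \tau_t=\sum_{n<t}\delta_n.$$

Let $S^{t+1}=S^t+\delta_tGp^t$. For $j\in D$, let

$$y^t_j=\ln|z^t_j|-\tfrac12\sum_{n<t}\ln(1+h_n^2).$$

By (3), $y^{t+1}_j-y^t_j=\psi((Ex^t)_j)-\psi(0)$, where $\psi(v)=\frac12\ln(1+h_t^2(1+v)^2)$. We have $\psi'(0)=h_t^2/(1+h_t^2)$ and $|\psi''|\le h_t^2\le2\psi'(0)$. The output columns of $E$ are zero, so $|(Ex^t)_j|\le X_t/5$. Taylor's theorem gives

$$y^{t+1}_j-y^t_j=\frac{\delta_t}{\varepsilon}\sum_{k\in J}E_{jk}p^t_k+\zeta^t_j,\qquad |\zeta^t_j|\le\frac{\delta_tX_t}{25\varepsilon}. \tag{12}$$

Also, $y_0$ and $y_1$ never decrease, because their rows of $E$ are nonnegative.

We claim that

$$X_t\le\varepsilon e^{-\tau_t/2}. \tag{13}$$

Suppose this holds at all times before $t$. By (4) and (12), every $y_j$ with $j\in J$ has then fallen by at least $\tau_t/2$. Therefore

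$$X_t\le\sqrt2\sum_{j\in J}e^{y^t_j-y^t_0}\le\frac{\sqrt2}{3}|J|e^{1-B}e^{-\tau_t/2}\le\varepsilon e^{-\tau_t/2},$$

which proves (13) by induction.

It follows that $\sum_t|\zeta^t_j|\le\frac1{25}\sum_t\delta_te^{-\tau_t/2}<1$ for every $j\in D$. Summing (12) and using (5), we obtain

$$\big|y^t_j+S^t_j+B+(g+1)\tau_t\big|\le2\qquad(j\in J).$$

Hence $p^t_j\le p^t_j/p^t_k\le\sqrt2\,e^4\exp(S^t_k-S^t_j)$, which implies (8).

Finally, suppose $\sum_t\delta_t$ were finite. By (12), every $y_j$ would have a finite limit, so $X_t$ would be bounded away from zero. Then (6) would give $\sum_t\delta_t=\infty$, a contradiction. Thus $S^t$ is a race, and $X_t\to0$ by (13).

*The race executes the program forever.* Initially it holds $(\ell,u_0,2^{-C_1},2^{-C_2})$. As long as Lemma 5 applies, the scales at the starts of successive rounds satisfy $u_{q+1}\ge100u_q$.

The factor $\mu_\nu$ exactly offsets the change in $2^{C_\nu}$, and a counter grows by at most one per round. So round $q$ changes the product $2^{C_\nu}\xi_\nu$ by

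$$O\Big(\frac{2^q\,u_0/K_0}{100^q\,u_0}\Big)=O\big(50^{-q}/K_0\big).$$

For large $K_0$, these changes sum to at most $1/10$. By induction, Lemma 5 applies in every round, and round $q$ executes instruction $q$ of the run.

*The output rotors follow the program.* By (4) and (12), $y^t_o-\ln3$ is within 1 of the total weight collected so far by the workers $(\ell,1)$ whose instruction has output $o$.

Let $s_q$ be the end of the first leg of round $q$, and let $t_q$ be the end of that round. Workers of the form $(\cdot,1)$ collect at most $3u_n$ in round $n$, and hence at most $u_q/10$ before round $q$. By Lemma 5,

$$y^t_{o_q}-y^t_{1-o_q}\ge0.9u_q-O(1)\qquad(s_q\le t\le t_q). \tag{14}$$

Since $X_t\to0$, the share $x^t_{o_q}$ tends to 1 uniformly on these intervals.

We also have $\tau_{t_q}-\tau_{s_q}\ge u_q\to\infty$, while $\delta_t=O(1/(t+1))$ by (6). Hence $s_q/t_q\to0$. Applying Lemma 3 separately to the rounds with each output proves (a).

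For (b), suppose $o_q=o$ for all large $q$. During the first leg of each such round, the workers $(\cdot,1)$ with output $1-o$ collect only $O(1)$. The lead (14) from the previous round therefore persists, up to $O(1)$, until $s_q$. So $x^t_o\to1$ along all iterations. Lemma 3, applied to the intervals $[\lfloor\sqrt t\rfloor,t)$, gives $\bar\sigma^t\to\sigma^{[o]}$. □

### Proof of Theorem 2

*Proof.* Take the same rotor game and the same $z^0$. Give each player a preliminary choice between *enter* and *seed*. A player who enters makes the two rotor moves. A player who seeds makes no further move, has vector $-2\mathbf iz^0$, and pays the opponent a fee. Payoffs are otherwise $\langle a,\mathbf ib\rangle$ as before. Choose an integer fee greater than $2\max|\langle a,\mathbf ib\rangle|$, where the maximum is over all available vectors.

The first iteration of a cold start is uniform, so each player has mean vector $-\mathbf iz^0$. Any fee received from the opponent shifts all values in the rotor information sets equally. The uniform move at each such set has mean zero. The regrets there after one iteration are therefore exactly those of state $z^0$.

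Entering is strictly better than seeding on every iteration. After the first iteration it has positive regret and seeding has negative regret, and this remains true. From then on both players enter, and the run is the one analyzed in Theorem 1.

Entering and playing $\sigma^{[o]}$ is an equilibrium, since seeding against it only loses the fee. Multiplying all payoffs by a common denominator makes them integers and does not change the strategies CFR plays. □

### Proof of Corollary 1

*Proof.* Consider a Turing machine that takes $k$ and the code of a computable $f$, evaluates $f(k,0),f(k,1),\dots$ in turn, and keeps the latest value in its finite state. Simulate it by a program whose output is that stored bit, initially 0. Let $\Gamma$ be the game that Theorem 1 assigns to this program. If $F(k)=\lim_sf(k,s)$, the output is eventually $F(k)$, so statement 1 implies statement 2.

Conversely, the iterations of CFR from a rational warm start can be computed exactly. Let $f(k,s)=1$ if, in $\bar\sigma^s$, Player 1's first move uses rotor 1 with probability greater than $1/2$. Otherwise let $f(k,s)=0$. Then $f$ is computable and $f(k,s)\to F(k)$. □

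### Proof of Corollary 2

*Proof.* Use the program from Corollary 1, with Theorem 1 for warm starts and Theorem 2 for cold starts.

Let $f(k,s)$ indicate whether Turing machine $k$ halts within $s$ steps. The average strategy converges to $\sigma^{[1]}$ if the machine halts, and to $\sigma^{[0]}$ otherwise. An approximation of the limit to distance less than $1/2$ would decide which case holds. So would running CFR past an iteration as in item 2.

For item 3, let $f(k,s)$ be 0 until machine $k$ halts, and $s\bmod2$ afterward. The average strategy then converges if and only if the machine never halts.

Finally, apply Theorem 2 to a program whose output alternates. By (a), both $\sigma^{[0]}$ and $\sigma^{[1]}$ are limit points. □
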